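# Planning Beyond State Augmentation: A Rank Characterization and an Optimal Algorithm for Symmetric Norms in Stochastic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

To plan with an objective $f(r_1,\dots,r_H)$ other than the total reward, one usually adds a summary of the past rewards to the state and runs value iteration. In this paper we determine what value iteration can do without such a summary. For every objective, we show that the least number of values per state with which value iteration solves all stochastic games to accuracy $\varepsilon$ equals a certain min-plus rank. The optimum is attained by updates that are themselves two-player games. We then construct updates of this form that can be evaluated efficiently. For every symmetric norm and every stochastic MDP, they maximize or minimize the expected norm of the rewards within a factor $1+\varepsilon$, in time $\mathrm{poly}(|\mathcal S|,|\mathcal A|)\cdot(H/\varepsilon)^{O(1/\sqrt\varepsilon)}$. We prove that this exponent is optimal in the black-box model. The same method handles Lipschitz utilities of $d$ bounded cumulative rewards with overhead $(1/\varepsilon)^{O(d)}$.

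## 1 Introduction

In a Markov decision process (MDP) with the total-reward objective, value iteration stores one number per state. Wang, Zhong, Du, Salakhutdinov and Yang [1] considered general objectives $f(r_1,\dots,r_H)$ and set out to characterize those that allow efficient planning. For deterministic systems they gave an algorithm under three regularity conditions on $f$. For symmetric norms, one of their two main families, it reaches additive error $\varepsilon$ with overhead $H^{\Theta(\log(1/\varepsilon)/\varepsilon)}$. They left stochastic environments open.

Their algorithm is a form of *state augmentation*: it keeps a rounded histogram of the rewards. Such a histogram can also be carried through a stochastic MDP, but it has a basic limitation. Relative error requires $\Omega(\log H)$ scales of rewards, and then there are $H^{\Omega(\log H)}$ histograms. Rounding the counts at each step does not help, because the errors add up. Moreover, the hardness results of [1] concern whole classes of objectives and do not say what a given objective costs. We therefore ask:

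> *How large a table does value iteration need for a **given** objective, and can it be much smaller than a summary of the past?*

We answer the first part exactly, for value iteration that also handles adversarial transitions. The answer to the second part is yes, and it leads to an optimal algorithm for symmetric norms in stochastic environments.

### 1.1 Our Contributions

Let $\Sigma$ be a finite set of rewards and let $f:\Sigma^H\to\mathbb R$ be arbitrary. An *environment* is a finite rooted acyclic graph with five kinds of internal nodes.

- At *max*, *min* and *chance* nodes, a child is chosen by the agent, by an adversary, or at random.
- A *reward* node emits an element of $\Sigma$ and has one child.
- A *bonus* node adds a real number to the payoff and has one child.

Each root-to-leaf path contains $H$ reward nodes. The payoff is $f(r_1,\dots,r_H)$ plus the bonuses. An unrolled MDP is an environment without min or bonus nodes.

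**Definition 1.1** (Value Iteration Scheme). *A scheme of dimension $N$ consists of a leaf vector in $\mathbb R^N$, maps $G_{h,r}:\mathbb R^N\to\mathbb R^N$ for $h\in[H]$ and $r\in\Sigma$, and an output map $\mathbb R^N\to\mathbb R$. It assigns a vector $W(v)$ to each node, starting from the leaves. Maxima, minima, expectations and bonuses act coordinatewise. A node that emits $r$ as the $h$-th reward applies $G_{h,r}$. We write $\dim_\varepsilon(f)$ for the least dimension of a scheme whose output at the root is within $\varepsilon$ of the optimal value in every environment.*

The maps need not be linear, monotone or continuous. State augmentation is the case where $G_{h,r}$ copies coordinates, and a randomized sketch is the case where it is a stochastic matrix. Fitted value iteration on $N$ fixed sample histories is also a scheme, for any deterministic regression method.

**Definition 1.2** (Kernel). *An $\varepsilon$-kernel for $f$ is a sequence of functions $K_h:\Sigma^h\times\Sigma^h\to\mathbb R\cup\{+\infty\}$, $0\le h\le H$, such that for all arguments*

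$$K_0(\emptyset,\emptyset)\le2\varepsilon,\qquad K_h(xr,x'r)\le K_{h-1}(x,x'),\qquad K_H(x,x')\ge f(x)-f(x').$$

*It has rank at most $N$ if each $K_h$ can be written as $K_h(x,x')=\min_{i\in[N]}\big(\alpha_i(x)+\beta_i(x')\big)$, with $\alpha_i,\beta_i$ taking values in $\mathbb R\cup\{+\infty\}$.*

This definition involves neither environments nor policies.

**Theorem 1.3** (Characterization). *For every $f$ and $\varepsilon\ge0$, $\dim_\varepsilon(f)$ equals the least rank of an $\varepsilon$-kernel for $f$. It is attained by a scheme with max-min updates, which also yields a $2\varepsilon$-optimal policy in every environment.*

Theorem 1.3 measures table size and not running time. Its lower bound uses min and bonus nodes, so for MDPs alone the rank is only an upper bound. Our next two theorems bound running time.

**Symmetric Norms.** A norm is *symmetric* if permutations and sign changes of the coordinates preserve it. Examples are the $\ell_p$ norms, the top-$k$ norms, and their sums and maxima. Let $\mathcal T\ge1$ be the cost of one evaluation of the objective.

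**Theorem 1.4.** *Let $0<\varepsilon\le1/2$. There is a deterministic algorithm that, given an MDP with nonnegative rewards and a symmetric norm, finds a policy that maximizes $\mathbb E\|(r_1,\dots,r_H)\|$ within a factor $1+\varepsilon$, in time*

$$\mathrm{poly}(|\mathcal S|,|\mathcal A|)\cdot\mathcal T\cdot(H/\varepsilon)^{O(1/\sqrt\varepsilon)}.$$

*The same holds for minimization. There is a constant $\varepsilon_0>0$ such that for $1/H\le\varepsilon\le\varepsilon_0$, every algorithm for either problem needs $H^{\Omega(1/\sqrt\varepsilon)}$ evaluations of the norm.*

Compared with [1], the environment is stochastic, the error is relative, and the exponent drops from $\log(1/\varepsilon)/\varepsilon$ to its optimal value. The algorithm also handles adversarial transitions and tail probabilities of the norm (Theorem 6.3).

**Many Cumulative Rewards.** Suppose the rewards are vectors and the objective is a utility of their sum. The usual discretization has $(H/\varepsilon)^{\Theta(d)}$ states in dimension $d$.

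**Theorem 1.5.** *Let $0<\varepsilon\le1/2$. Suppose an MDP has rewards in $\mathbb R^d_{\ge0}$ whose sum lies in $[0,1]^d$ on every trajectory. Let $u$ be $1$-Lipschitz in $\ell_\infty$. An $\varepsilon$-optimal policy for $\mathbb E\,u(\sum_hr_h)$ can be found deterministically in time $\mathrm{poly}(|\mathcal S|,|\mathcal A|,H)\cdot\mathcal T\cdot(1/\varepsilon)^{O(d)}$.*

For fixed $\varepsilon$ this is polynomial even with logarithmically many objectives.

## 2 Related Work

Non-cumulative objectives are commonly handled through a recursively updated statistic of the rewards [2, 3, 4]. Nägele et al. [3] give a necessary and sufficient condition for an exact statistic of constant size. Marthe et al. [5] characterize the functionals of the total reward that dynamic programming optimizes exactly. For utilities of vector returns, Peng et al. [6] give an algorithm that is efficient for a constant number of objectives.

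Optimization under a general symmetric norm was initiated by Chakrabarty and Swamy [7]. Minimization in a deterministic system is a minimum-norm path problem. The best published result we know for it is due to Chen, Li, Rabani and Zhang [8]: an $\alpha$-approximation in time $n^{O(\log\log n/\alpha)}$ for $9\le\alpha\le\log\log n$. Their approach begins by guessing the profile of the optimal cost vector. In a stochastic environment there is no single profile to guess.

Theorem 1.3 is in the spirit of Yannakakis's theorem on linear programs [9], and the rank it uses is known as the Barvinok rank [10]. Updates like (1) below appear in max-plus methods for control [11]. Automata whose choices two players can resolve online are studied under the name *good-for-games* [12].

Our algorithm starts from the unbiased rounding of Morris [13]. It borrows competing advisers from refereed games [14], and it removes randomness with ideas from bidding games [15] and pessimistic estimators [16]. To our knowledge, their combination into a Bellman update is new.

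## 3 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$. Logarithms are in base two, and powers of two may have negative exponents. For $a>0$, $\langle a\rangle$ is the largest power of two that is at most $a$. Running time counts arithmetic operations and evaluations of the objective. The degree of every $\mathrm{poly}(\cdot)$ is an absolute constant.

**Environments.** The size $|\mathcal E|$ of an environment is its number of edges. An MDP unrolls to size $O(|\mathcal S|^2|\mathcal A|H)$. Policies may depend on the history. We write $\mathrm{Val}^\pi(f)$ for the expected payoff of $\pi$ against the worst adversary, and $\mathrm{Val}(f)=\max_\pi\mathrm{Val}^\pi(f)$.

A node has *level* $h$ if $h$ rewards precede it. For such a node $v$ and a prefix $x\in\Sigma^h$, $V(v,x)$ is the optimal value from $v$ when the past rewards are $x$, not counting past bonuses.

**Top-$k$ Sums.** For $x\in\mathbb R^H_{\ge0}$, let $\mathrm{Top}_k(x)$ be the sum of the $k$ largest entries, and let $\Phi(t)=\sum_h\max\{x_h-t,0\}$. We use two standard facts.

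- **(F1)** $\mathrm{Top}_k(x)=\min_{t\ge0}\big(kt+\Phi(t)\big)$, and the $k$-th largest entry attains the minimum [17].
- **(F2)** If $x,x'\ge0$ and $\mathrm{Top}_k(x)\le\mathrm{Top}_k(x')$ for all $k$, then $\|x\|\le\|x'\|$ for every symmetric norm [18, Chapter IV].

## 4 Characterization for General Objective Functions

In this section we prove Theorem 1.3.

**High-level Ideas.** The number $K_h(x,x')$ measures how much the table can be misled by confusing $x$ with $x'$. A summary with $N$ states and error $\varepsilon$ gives a kernel of rank $N$: take $2\varepsilon$ when $x$ and $x'$ have the same summary and $+\infty$ otherwise. A general kernel need not come from an equivalence relation, and this is where the savings come from.

**From a Kernel to a Scheme.** We may assume that all $\alpha_i,\beta_i$ are finite. Indeed, replacing $+\infty$ at level $h$ by $M_h$, where $M_0\gg\dots\gg M_H\gg1$, preserves the three inequalities. Let the leaf vector have entries $\max_{x\in\Sigma^H}(f(x)-\alpha_i(x))$, and let

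$$G_{h,r}(W)_i=\max_{x\in\Sigma^{h-1}}\ \min_{j\in[N]}\big(W_j+\alpha_j(xr)-\alpha_i(x)\big).\tag{1}$$

We claim the following for every node $v$, every index $i$, and all prefixes $x,x'$ of the level of $v$.

1. $V(v,x)\le W_i(v)+\alpha_i(x)$.
2. An agent at $v$ with past rewards $x'$ can guarantee $W_i(v)-\beta_i(x')$.

At a leaf, the first statement holds by definition. The second follows from $f(x)-f(x')\le\alpha_i(x)+\beta_i(x')$. Both pass through max, min, chance and bonus nodes. At these nodes the agent keeps its index $i$, and at a max node it picks the child with the largest $W_i$.

Now let $v$ emit $r$ as the $h$-th reward, and let $v'$ be its child. Then

$$V(v,x)=V(v',xr)\le\min_j\big(W_j(v')+\alpha_j(xr)\big)\le W_i(v)+\alpha_i(x).$$

For the second statement, let $x$ attain the maximum in (1). The agent switches to an index $j$ attaining $K_h(xr,x'r)$. Then $\alpha_j(xr)+\beta_j(x'r)\le K_{h-1}(x,x')\le\alpha_i(x)+\beta_i(x')$, and so

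$$W_i(v)-\beta_i(x')\le W_j(v')+\alpha_j(xr)-\alpha_i(x)-\beta_i(x')\le W_j(v')-\beta_j(x'r).$$

This proves the claim. At the root, take $i$ with $\alpha_i(\emptyset)+\beta_i(\emptyset)\le2\varepsilon$. The output $W_i+\alpha_i(\emptyset)-\varepsilon$ has error at most $\varepsilon$, and the policy is $2\varepsilon$-optimal.

**From a Scheme to a Kernel.** Fix a scheme of dimension $N$ and error at most $\varepsilon$. For $x,x'\in\Sigma^h$, define

$$\alpha_i(x)=\sup_v\big(V(v,x)-W_i(v)\big),\qquad\beta_i(x')=\sup_v\big(W_i(v)-V(v,x')\big),$$

where $v$ ranges over the level-$h$ nodes of all environments. Let $K_h=\min_i(\alpha_i+\beta_i)$. Taking $v$ to be a leaf gives $K_H(x,x')\ge f(x)-f(x')$.

**Claim 4.1.** *If $t<K_h(x,x')$, there are level-$h$ nodes $v,v'$ with $W(v)=W(v')$ and $V(v,x)-V(v',x')\ge t$.*

*Proof.* For each $i$, choose nodes $p_i,q_i$ with

$$V(p_i,x)-W_i(p_i)+W_i(q_i)-V(q_i,x')>t.$$

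A bonus shifts $V$ and $W$ equally, so we may assume $V(p_i,x)=t$ and $V(q_i,x')=0$. Then $W_i(p_i)<W_i(q_i)$. Let $p$ be a min node over $p_1,\dots,p_N$, and let $v'$ be a max node over $q_1,\dots,q_N$. We have $W(p)\le W(v')$ in every coordinate. Let $v$ be a max node over $p$ and $v'$. Then $W(v)=W(v')$, while $V(v,x)\ge t$ and $V(v',x')=0$. ∎

For $h=0$ the two nodes produce the same output, so $t\le2\varepsilon$. Hence $K_0(\emptyset,\emptyset)\le2\varepsilon$.

Next let $t<K_h(xr,x'r)$. Apply the claim to $xr$ and $x'r$, and put a node emitting $r$ in front of each of $v$ and $v'$. The two new nodes have equal vectors, and their values at $x$ and at $x'$ differ by at least $t$. Thus $\alpha_i(x)+\beta_i(x')\ge t$ for every $i$. It follows that $K_{h-1}(x,x')\ge K_h(xr,x'r)$, which completes the proof of Theorem 1.3. ∎

## 5 Algorithm for Objectives Determined by Counters

The update (1) is a game between a maximizer and a minimizer, but the maximizer has exponentially many moves. In this section we build a game that can be solved quickly. From now on we consider environments without bonuses, until Section 7.

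**Counters.** A *counter system* consists of features $\phi:\Sigma\to\mathbb R^D_{\ge0}$ and tolerances $\tau_i(x)$, for $i\in[D]$ and prefixes $x$. Each tolerance is an efficiently computable power of two and does not decrease when $x$ is extended.

The totals are $X_i(x)=\sum_h\phi_i(x_h)$. Let $\sigma_i(x)$ be the least power of two that is at least $\max\{X_i(x),\tau_i(x)\}$. The *frame* of $x$ is $F=(\tau_i,\sigma_i)_{i\in[D]}$, and its *active set* is $J(F)=\{i:\sigma_i>\tau_i\}$.

The system has *cost* $B$, a positive integer, if we are given a list $\mathcal F$ of at most $2^B$ frames with two properties. It contains the frame of every prefix occurring in the environment, and each of its members satisfies

$$\sum_i\log(\sigma_i/\tau_i)\le B.$$

In particular $|J(F)|\le B$. Informally, $O(B)$ bits are enough to write down the totals once, each to its tolerance.

**Theorem 5.1.** *Consider a counter system of cost $B$ and a function $g:\mathbb R^D_{\ge0}\to\mathbb R$, which may depend on the leaf and costs $\mathcal T$ to evaluate. Let $f^-,f^+$ be objectives such that on every root-to-leaf path, with rewards $x$,*

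$$f^-(x)\le g(y)\le f^+(x)\quad\text{whenever }|y_i-X_i(x)|\le33\,\tau_i(x)\text{ for all }i.$$

*In time $\mathrm{poly}(|\mathcal E|,D,2^B)\cdot\mathcal T$ one can compute, and then execute, a deterministic policy $\pi$ with $\mathrm{Val}^\pi(f^+)\ge\mathrm{Val}(f^-)$.*

**High-level Ideas.** Unbiased rounding to a grid of constant size keeps one bounded counter accurate with constant probability. We need all counters to be accurate, and a union bound enlarges every grid. With $\Theta(\log H)$ counters, any unbounded enlargement makes the table superpolynomial.

However, only a few counters drift, and someone who knows the true totals can see which ones. We let two players, Max and Min, each request finer grids within a budget, and we use the finer of the two requests. A finer grid never harms accuracy, so *either player alone can keep the estimates accurate*. Finally, we replace each coin flip by a bet, so that accuracy holds on every play.

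**The Game.** Between rewards, a position consists of a node, estimates $y\in\mathbb R^D_{\ge0}$, and a score $z\in\{0,\dots,M\}$, where $M=4HD$. Initially $y=0$ and $z=M/4$. Max moves at max nodes, Min moves at min nodes, and chance nodes are unchanged. At a leaf, Max receives $g(y)$. At a reward node, the players play the following round.

---

**Algorithm 1** One round, on reward $r$

1. Max and then Min each announce a frame from $\mathcal F$. Let $J$ be the union of the two active sets.
2. Max and then Min each announce *precisions* $\ell\in\mathbb Z_{\ge0}^J$ with $\sum_i\ell_i\le4B+2$. For $i\in J$, a player's own announcements define
$$\theta_i=2^{-\ell_i}\tau_i^2/\sigma_i\qquad\text{and the mesh}\qquad\gamma_i=\theta_i^2/(8\sigma_i).$$
3. For $i=1,\dots,D$:
   - (a) Let $t=y_i+\phi_i(r)$. A player is *eligible* if $i\in J$ and $t\le34\sigma_i$ in that player's frame. If nobody is eligible, *reset* $y_i$ to $0$ and go to the next $i$.
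   - (b) Let $\gamma$ be the least mesh of an eligible player. If $t$ is a multiple of $\gamma$, set $y_i=t$ and go to the next $i$.
   - (c) Write $t=p_0t_0+p_1t_1$ as a convex combination of the two adjacent multiples of $\gamma$. Max *bets* by naming $z_0,z_1\in\{0,\dots,M\}$ with $p_0z_0+p_1z_1\le z+1$.
   - (d) Min picks $j\in\{0,1\}$. Set $y_i=t_j$ and $z=z_j$. If $z=M$, the game ends with payoff $+\infty$.

---

The rules never refer to the true totals. Call a play *accurate* if it reaches a leaf with $|y_i-X_i|\le33\tau_i$ for all $i$. The following lemma is proved in Appendix A.

**Lemma 5.2.** *Each player has a deterministic "honest" strategy for the rounds, computable from the history in time $\mathrm{poly}(H,D,2^B)$, with the following guarantee against all other moves. If Max is honest, every play is accurate or has payoff $+\infty$. If Min is honest, every play is accurate.*

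We now deduce Theorem 5.1.

**Running Time.** Since $|J|\le2B$, there are $2^{O(B)}$ possible announcements. After a round, $y$ vanishes outside $J$. For $i\in J$, the estimate $y_i$ is a multiple of $\gamma_i$ in $[0,34\sigma_i]$ for one of the two players. The number of such multiples is

$$1+272\,(\sigma_i/\tau_i)^4\,4^{\ell_i}.$$

The product of these numbers over $i\in J$ and over both players is $2^{O(B)}$. Hence $y$ takes $2^{O(B)}$ values between rounds. Inside a round, $y$ consists of part of one such vector followed by part of another. The game therefore has $\mathrm{poly}(|\mathcal E|,D,2^B)$ positions and moves. Backward induction computes its value $w$ and an optimal strategy for Max.

**Output the Policy.** The policy $\pi$ simulates the game. It follows the optimal strategy for Max, and inside the rounds it also plays the honest strategy for Min, using the rewards it has actually seen. Every play is accurate, so $f^+(x)\ge g(y)$ on every play. Thus $\mathrm{Val}^\pi(f^+)\ge w$.

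**Approximation Guarantee.** Max could instead follow an optimal policy for $f^-$ and be honest in the rounds. Every play would then pay at least $f^-(x)$. Thus $w\ge\mathrm{Val}(f^-)$, which proves Theorem 5.1. ∎

*Proof of Theorem 1.5.* Use the $d$ coordinates as counters, with the constant tolerance $\tau=\langle\varepsilon/66\rangle$. Each $\sigma_i$ is a power of two in $[\tau,1]$, so the cost is $d\log(1/\tau)$. Let $g(y)$ be $u$ evaluated at $y$ clipped to $[0,1]^d$. Apply Theorem 5.1 with $f^\pm=u(X)\pm33\tau$. ∎

**Comparison with Summaries.** Y. Wang [19] proved that deterministically estimating the frequencies of $k$ symbols in a stream of length $H\gg k$, each within $H/(3(k-1))$, requires $\Omega(k\log(H/k))$ bits. That is $(H/k)^{\Omega(k)}$ states. With tolerances $\Theta(H/k)$, these counters have cost $O(k)$ by concavity of the logarithm. Our table over $(y,z)$ for the same task has only $2^{O(k)}H$ entries.

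## 6 Algorithm for General Symmetric Norms

**High-level Ideas.** By (F1) and (F2), it is enough to know the convex function $\Phi$ approximately. Its values on a $(1+\varepsilon)$-grid would take $1/\varepsilon$ counters per scale. We count its dyadic second differences instead, that is, its Faber–Schauder coefficients. These are also sums of nonnegative features. By convexity, on average only $O(1/\sqrt\varepsilon)$ of them per scale exceed their tolerance.

**Discretization.** Let $p$ be the least integer with $\eta:=4^{-p}\le\varepsilon/20$. In the *octave* $[2^b,2^{b+1})$, the grid points are the multiples of $\eta2^b$. For a grid point $t$ in this octave, put $t^+=t+\eta2^b$.

Round each positive reward down to a grid point. This changes every symmetric norm by a factor of at most $1+\eta$. Below, $\Sigma$ and $x$ refer to the rounded rewards. We let each node record the largest reward $R$ seen so far, which multiplies $|\mathcal E|$ by at most $|\Sigma|+1$. Put

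$$S(t)=\sum_{h:\,x_h\ge t}x_h.$$

**Counters.** One counter is the total $\Phi(0)$. Each octave that meets $\Sigma$ has two *endpoint counters*, $\Phi(2^b)$ and $\Phi(2^{b+1})$. For each depth $0\le j<2p$, split the octave into $2^j$ equal intervals. Each such interval $I=[a,a')$ has the counter

$$T_I=\frac{\Phi(a)+\Phi(a')}2-\Phi\Big(\frac{a+a'}2\Big)=\frac12\sum_{h:\,x_h\in I}\min\{x_h-a,\ a'-x_h\}.$$

Repeated bisection shows that for every grid point $t$ of the octave,

$$\Phi(t)=\lambda\,\Phi(2^b)+(1-\lambda)\,\Phi(2^{b+1})-\sum_I\lambda_IT_I.\tag{2}$$

The coefficients $\lambda,\lambda_I\in[0,1]$ depend only on $t$. The sum runs over the intervals that contain $t$ in their interior, at most one per depth.

**Tolerances.** An interval $I=[a,a')$ of depth $j$ gets

$$\tau_I=\Big\langle\,2^{-9}\,\eta\,2^{-|j-p|/2}\,\big\langle R+S(a')\big\rangle\Big\rangle.$$

Both endpoint counters of an octave get the tolerance of its depth-$0$ interval. The total gets $2^{-9}\eta\langle\Phi(0)\rangle$. There are two exceptions.

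- While $R=0$, all tolerances equal a fixed power of two that is smaller than all the values above.
- Once $2^{b+1}\le\eta R/H$, the octave is *dead*. Its tolerances become a fixed power of two that is at least $(H+1)\max\Sigma$.

No tolerance ever decreases. The next lemma is proved in Appendix B.

**Lemma 6.1.** *This counter system has cost $\log|\Sigma|+O(\log(H/\varepsilon)/\sqrt\varepsilon)$.*

**Lemma 6.2.** *From $R$ and estimates $y$ with $|y_i-X_i(x)|\le33\tau_i(x)$ for all $i$, one can compute $\hat x\in\mathbb R^H_{\ge0}$ such that $(1-2\eta)\|x\|\le\|\hat x\|\le(1+2\eta)\|x\|$ for every symmetric norm.*

*Proof.* If $R=0$, take $\hat x=0$. Otherwise let

$$\Gamma=\{0\}\cup\{t\in\Sigma:\eta R/H\le t\le R\}.$$

No point of $\Gamma$ lies in a dead octave. Let $\hat\Phi(0)$ be the estimate of the total. For positive $t\in\Gamma$, obtain $\hat\Phi(t)$ by substituting $y$ into (2) and taking the positive part. Define $L_0=0$ and

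$$L_k=\min_{t\in\Gamma}\big(kt+\hat\Phi(t)\big)\quad(k\in[H]),\qquad\hat x_k=L_k-L_{k-1}.$$

Since $\hat\Phi\ge0$, the sequence $L_k$ is concave and nondecreasing. Hence $\mathrm{Top}_k(\hat x)=L_k$. By (F2), it suffices to show that $L_k$ is within a factor $1\pm2\eta$ of $\mathrm{Top}_k(x)$.

We first bound the errors of $\hat\Phi$. We have $|\hat\Phi(0)-\Phi(0)|\le\eta\Phi(0)/2$. For $t>0$, the octave and all intervals in (2) have right endpoint at least $t^+$. Also $\sum_j2^{-|j-p|/2}<6$ and $33\cdot7\cdot2^{-9}<1/2$. Therefore

$$|\hat\Phi(t)-\Phi(t)|\le\tfrac\eta2\big(R+S(t^+)\big).\tag{3}$$

For the upper bound, let $t$ be the $k$-th largest reward. If $t\ge\eta R/H$, then $t\in\Gamma$, and both $R$ and $S(t^+)$ are at most $\mathrm{Top}_k(x)$. By (F1) and (3), $L_k\le(1+\eta)\mathrm{Top}_k(x)$. Otherwise $\Phi(0)\le\mathrm{Top}_k(x)+\eta R$, and so $L_k\le\hat\Phi(0)\le(1+2\eta)\mathrm{Top}_k(x)$.

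For the lower bound, the term $t=0$ is at least $(1-\eta/2)\mathrm{Top}_k(x)$. For $t>0$, let $c$ be the number of rewards that are at least $t^+$. Then

$$S(t^+)=\Phi(t^+)+ct^+,\qquad\Phi(t)=\Phi(t^+)+c(t^+-t),\qquad t^+-t\ge\eta t^+/2.$$

So (3) gives $\hat\Phi(t)\ge(1-\eta)\Phi(t^+)-\eta R$. Since $t\ge(1-\eta)t^+$, (F1) yields

$$kt+\hat\Phi(t)\ge(1-\eta)\big(kt^++\Phi(t^+)\big)-\eta R\ge(1-2\eta)\mathrm{Top}_k(x).\qquad∎$$

We now state the algorithmic part of Theorem 1.4 in full. Here $r$ is the sequence of original rewards.

**Theorem 6.3.** *Consider an environment with nonnegative rewards and no bonuses, a symmetric norm, and a monotone function $u$. In time $\mathrm{poly}(|\mathcal E|)\cdot\mathcal T\cdot(H/\varepsilon)^{O(1/\sqrt\varepsilon)}$ one can compute a deterministic policy $\pi$ with*

$$\mathrm{Val}^\pi\big(u(c\|r\|)\big)\ge\mathrm{Val}\big(u(\|r\|)\big),$$

*where $c=1+\varepsilon$ if $u$ is nondecreasing and $c=1/(1+\varepsilon)$ if $u$ is nonincreasing.*

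*Proof.* By Lemma 6.2 and the choice of $\eta$, accurate estimates give $\|\hat x\|$ within a factor $\sqrt{1+\varepsilon}$ of $\|r\|$. Apply Theorem 5.1 and Lemma 6.1 with $g(y)=u(\sqrt c\,\|\hat x\|)$, $f^-=u(\|r\|)$ and $f^+=u(c\|r\|)$. ∎

The choices $u(t)=t$ and $u(t)=-t$ give maximization and minimization of the expected norm. A step function $u$ gives the guarantee for tail probabilities.

## 7 Hardness Results

**Necessity of the Exponent $1/\sqrt\varepsilon$.** We prove the lower bound in Theorem 1.4 by the standard method of hiding a cap on the Euclidean sphere. It holds in deterministic systems, and for randomized algorithms that succeed with probability $2/3$.

Let $q=\lfloor1/(140\sqrt\varepsilon)\rfloor$ and $L=\lfloor\log_4(H/q)\rfloor$. In the stated range of $\varepsilon$ we have $q\ge1$ and $L=\Omega(\log H)$. The system is a chain of gadgets indexed by $0\le b<L$ and $0\le j<q$. With $a=3q+3j+1$, gadget $(b,j)$ offers two paths:

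- one emits $2\cdot4^b$ copies of $2^{-b}\sqrt a$;
- the other emits $4^b$ copies each of $2^{-b}\sqrt{a-1}$ and $2^{-b}\sqrt{a+1}$.

The chain has length at most $H$, and we pad it with zeros. All trajectories have the same squared Euclidean length, which is at most $12q^2L$. Different gadgets use disjoint ranges of values, so each gadget occupies fixed positions in the sorted reward vector. Changing the choice in one gadget contributes at least $1/(12q)$ to the squared distance between sorted vectors.

Rescale the rewards so that all trajectories are unit vectors. By the Gilbert–Varshamov bound, there are at least $e^{qL/8}$ trajectories that pairwise differ in at least $qL/4$ gadgets. Let $\mathcal C$ be the set of their sorted vectors. These are at pairwise distance at least $\delta=1/(24q)$. Put $\kappa=\delta^2/8$, so that $\kappa>4\varepsilon$. For $w\in\mathcal C$, define the symmetric norm

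$$\|x\|_w=\max\big\{\|x\|_2,\ (1+\kappa)\,w\cdot|x|^\downarrow\big\},$$

where $|x|^\downarrow$ lists the absolute values of $x$ in decreasing order.

Say that $x\ne0$ is *near* $w$ if $|x|^\downarrow/\|x\|_2$ is at distance less than $\delta/2$ from $w$. No vector is near two members of $\mathcal C$. If $x$ is not near $w$, then $w\cdot|x|^\downarrow\le(1-\kappa)\|x\|_2$, so $\|x\|_w=\|x\|_2$.

The maximum of $\|\cdot\|_w$ over trajectories is $1+\kappa$. A $(1+\varepsilon)$-approximate policy must therefore produce a trajectory near $w$ with probability more than $1/2$. Any one policy can do so for at most one $w$.

Draw $w$ uniformly from $\mathcal C$. Until the algorithm queries a point near $w$, it sees only Euclidean norms. With $Q$ queries it therefore succeeds with probability at most $(Q+1)/|\mathcal C|$. Hence $Q=H^{\Omega(1/\sqrt\varepsilon)}$.

For minimization, use the dual norm of $\|\cdot\|_w$. It lies between $\|x\|_2/(1+\kappa)$ and $\|x\|_2$, and it equals $1/(1+\kappa)$ at $w$. If $x$ is not near $w$, testing against $x$ itself shows that it equals $\|x\|_2$. The same argument applies. ∎

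**Necessity of Bounded Totals.** One might guess that the table can always be as small as the number of prefixes that $f$ distinguishes at accuracy $\varepsilon$. Theorem 1.3 shows that this is false. Let $\Sigma=\{0,1/q,\dots,(q-1)/q\}^d$, and let $f(x)$ be the $\ell_\infty$ distance from $\sum_hx_h$ to $\mathbb Z^d$. At accuracy $\varepsilon$, the prefixes of each length fall into only $\lceil1/\varepsilon\rceil^d$ classes.

**Proposition 7.1.** *If $H>dq^2$, then $\dim_{1/20}(f)\ge q^d$.*

*Proof.* Suppose there is a $1/20$-kernel of rank less than $q^d$. We grow a random pair $(x,x')$, starting from empty prefixes.

Given $(x,x')$, the minima defining $K_h(xr,x'r)$ and $K_h(xr',x'r')$ are attained at the same index for some $r\ne r'$. Hence

$$K_h(xr,x'r')+K_h(xr',x'r)\le K_h(xr,x'r)+K_h(xr',x'r')\le2K_{h-1}(x,x').$$

Move to one of the two crossed pairs, chosen uniformly. The expectation of $K$ does not increase.

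Modulo $\mathbb Z^d$, the difference of the two sums is a martingale $U\in\mathbb R^d$ with steps $\pm s$, where $s\in[-1/2,1/2]^d$ and $\|s\|_2\ge1/q$. As soon as $\|U\|_\infty\ge1/4$, we stop and append only common rewards. Thus $\|U\|_\infty<3/4$ throughout. After $H-1$ steps,

$$9d/16\ge\mathbb E\|U\|_2^2\ge(H-1)\,q^{-2}\Pr[\text{not stopped}].$$

So we have stopped with probability at least $7/16$. Append a last common reward that makes $f(x')=0$. If we have stopped, then $f(x)\ge1/4$. This gives $1/10\ge\mathbb E\,K_H(x,x')\ge7/64$, a contradiction. ∎

## 8 Conclusion

We showed that the table size of value iteration for an arbitrary objective is a min-plus rank, and that game-like updates can be far more economical than deterministic summaries of the past. For symmetric norms, they give a relative-error approximation scheme in stochastic environments with the optimal exponent. Two questions remain open. One is an exact characterization for schemes that only need to solve MDPs. The other is whether Theorem 1.5 holds with an arbitrary norm on $\mathbb R^d$ in place of $\ell_\infty$.

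## A Proof of Lemma 5.2

An honest player always announces the true frame of the rewards seen so far, including the reward of the present round. Its other moves are determined by the following bookkeeping.

**Cells.** A *cell* is a triple $(i,\tau,\sigma)$ such that $(\tau,\sigma)$ is the $i$-th entry of some frame in $\mathcal F$. It is *current* during the rounds in which the true frame has this entry. These rounds are consecutive, because $\tau_i$ and $\sigma_i$ never decrease.

A current cell has a precision $\ell$ and a *drift* $\xi$, both initially $0$. The precision determines $\theta$ and $\gamma$ as in Algorithm 1. These are powers of two, and $\gamma\le\theta\le\sigma$.

Whenever counter $i$ is rounded from $t$ to $t_j$, the player adds the *displacement* $t_j-t$ to $\xi$. If then $|\xi|\ge\theta$, it increases $\ell$ by one and sets $\xi=0$. In step 2 it announces the precisions of the current cells for $i\in J$. We show below that this is within the budget.

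**Claim A.1.** *As long as the honest announcements are within the budget, the honest player is eligible for every $i\in J$, and $|y_i-X_i|\le33\tau_i$ holds for all $i$ after each round.*

*Proof.* We use induction on the rounds. In step 3(a), $t$ exceeds the new total by at most $33\tau_i$. So $t\le34\sigma_i$, and the player is eligible if $i\in J$.

This has two consequences. First, a reset happens only when $i\notin J$, and then $X_i\le\tau_i$. Second, every rounding uses a mesh that divides the honest mesh $\gamma$. Hence $|\xi|<\theta+\gamma\le2\theta$ at all times.

Over any time interval, the displacements belonging to one cell and one precision therefore sum to at most $4\theta=4\cdot2^{-\ell}\tau^2/\sigma$ in absolute value. We sum this over $\ell\ge0$, then over powers of two $\sigma\ge\tau$, and then over powers of two $\tau\le\tau_i$. The result is at most $32\tau_i$.

Finally, $y_i-X_i$ equals the sum of the displacements since the last reset, minus the value of $X_i$ at that reset. Here we count the start of the game as a reset. That value of $X_i$ is at most $\tau_i$, and the claim follows. ∎

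**The Potential.** Let $\omega_\gamma(y)$ be the product of the distances from $y$ to the two adjacent multiples of $\gamma$. This function is $\gamma$-Lipschitz, lies in $[0,\gamma^2/4]$, and vanishes at multiples of $\gamma$. For a current cell $(i,\tau,\sigma)$, define

$$Q=\xi^2+\omega_\gamma(y_i)+\gamma(\sigma-X_i),\qquad Z=2^\ell\big(1+4Q/\theta^2\big).$$

In step 3(a), we regard $y_i$ and $X_i$ as increasing by $\phi_i(r)$ at the same moment. Since $X_i\le\sigma$, we have $Q\ge\xi^2$ and $Z\ge2^\ell$.

A cell has $Z=2$ before it becomes current, and it keeps its last value afterwards. Let

$$\Psi=2^{-4B-2}\sum_{F,F'\in\mathcal F}\ \prod_{i\in J(F)\cup J(F')}Z_{(i,\tau_i(F),\sigma_i(F))}.$$

This can be computed in time $\mathrm{poly}(D,2^B)$. There are at most $2^{2B}$ terms, each with at most $2B$ factors, so initially $\Psi\le1/4$.

Consider the term in which $F$ is the true frame and $F'$ is the opponent's announcement. Its product is at least $2^{\sum_{i\in J}\ell_i}$. Therefore

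$$\text{the honest precisions are within the budget whenever }\Psi\le1.\tag{4}$$

**Claim A.2.** *At a bet, the values $\Psi_0,\Psi_1$ immediately after the two possible roundings satisfy $p_0\Psi_0+p_1\Psi_1=\Psi$. No other event increases $\Psi$.*

*Proof.* Each product contains at most one cell of each counter. So $\Psi$ is affine and nondecreasing in each $Z$ separately, and it suffices to consider one cell. When $\xi=0$ we have $Q\le\gamma^2/4+\gamma\sigma\le\theta^2/4$, and so $Z\le2^{\ell+1}$. The possible events are the following.

- *The cell becomes current.* Then $\ell=\xi=0$, so $Z\le2$.
- *The precision increases from $\ell$.* Before the increase, $Q\ge\theta^2$ and $Z\ge5\cdot2^\ell$. After it, $Z\le2^{\ell+2}$.
- *Both $y_i$ and $X_i$ increase by $\phi_i(r)$.* The second term of $Q$ grows by at most $\gamma\phi_i(r)$, and the third drops by exactly this amount.
- *The estimate is reset.* The second term of $Q$ drops to $0$, and the others are unchanged.
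- *The estimate is rounded.* The mesh in use divides $\gamma$, so $t_0,t,t_1$ lie in one interval $[a,a+\gamma]$ with $a$ a multiple of $\gamma$. As a function of the new estimate $y$ in this interval, the first two terms of $Q$ equal
$$(\xi+y-t)^2+(y-a)(a+\gamma-y).$$
The quadratic terms cancel, so $Q$ is affine in $y$. Since $p_0t_0+p_1t_1=t$, the weighted mean of $Z$ is unchanged. ∎

**Honest Max.** Max bets $z_j=\min\{M,\lceil M\Psi_j\rceil\}$. We show that $z\ge M\Psi$ holds as long as $z<M$.

This is true initially. If it holds before a bet, then Claim A.2 gives $p_0z_0+p_1z_1\le M\Psi+1\le z+1$, so the bet is legal. Whichever outcome Min picks, either $z=M$ or the invariant holds again. The other events do not increase $\Psi$.

While $z<M$ we thus have $\Psi<1$, so by (4) the precisions are within the budget. By Claim A.1, the play is accurate unless it ends with payoff $+\infty$.

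**Honest Min.** Min picks the outcome $j$ that minimizes $z_j+M\Psi_j$. By Claim A.2 and the rule for bets, $z+M\Psi$ grows by at most $1$ at each bet, and it does not grow otherwise. It starts at no more than $M/2$, and there are at most $HD=M/4$ bets. Hence $z+M\Psi\le3M/4$ throughout.

So $z$ never reaches $M$, and $\Psi<1$. By (4) and Claim A.1, the play is accurate. ∎

## B Proof of Lemma 6.1

The case $R=0$ contributes one frame, so assume $R>0$. Call an octave *live* if it is not dead and $2^b\le R$. There are at most $n=\lceil\log(H/\eta)\rceil+2$ live octaves. Counters in the other octaves are inactive, because they are either zero or below their tolerance. We show that the cost is $\log|\Sigma|+O(n2^p)$. This suffices, since $2^p=O(1/\sqrt\varepsilon)$.

**Counting the Tolerances.** The tolerances are determined by $R$, by $\langle\Phi(0)\rangle$, and by the values of $\langle R+S(\cdot)\rangle$ at the right endpoints of live intervals. There are at most $n4^p$ such endpoints. The function is monotone, and for given $R$ it has at most $n$ possible values, because $R\le R+S\le(H+1)R$. Likewise $\langle\Phi(0)\rangle$ has at most $n$ possible values. So the number of tolerance vectors is at most

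$$|\Sigma|\cdot n\cdot\binom{n4^p+n}{n}=|\Sigma|\cdot2^{O(np)}.$$

**Bounding the Exponents.** A frame is determined by its tolerances and the integers $s_i=\log(\sigma_i/\tau_i)$. These satisfy $s_i\le2\log(1+X_i/\tau_i)$. For a live interval $I=[a,a')$, put

$$\Delta_I=\log\frac{R+S(a)}{R+S(a')}.$$

The intervals of one depth are disjoint, so by telescoping their values $\Delta_I$ sum to at most $\log(H+1)\le n$.

Fix a depth $j$. A reward $r\in I$ contributes at most $a'-a\le2^{-j}r$ to $T_I$. Hence

$$T_I\le2^{-j}\big(S(a)-S(a')\big)=2^{-j}\big(2^{\Delta_I}-1\big)\big(R+S(a')\big).$$

Each of the two roundings in the definition of $\tau_I$ loses at most a factor $2$. Therefore

$$T_I/\tau_I\le\mu_j\big(2^{\Delta_I}-1\big),\qquad\text{where }\mu_j=2^{11+2p-j+|j-p|/2}.$$

We use the inequality $1+\mu(2^\Delta-1)\le2^\Delta(1+\mu\Delta)$, and then concavity of the logarithm over the at most $n2^j$ live intervals of depth $j$. This gives

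$$\sum_Is_I\le2n+2n2^j\log\big(1+\mu_j2^{-j}\big).$$

For $j\le p$ the last term is $O(n2^j(p-j+1))$. For $j>p$ it is $O(n\mu_j)=O(n2^{p-(j-p)/2})$. In both cases, for an absolute constant $C$,

$$\sum_Is_I\le B_j:=\big\lceil Cn\,2^{p-|j-p|/2}\big\rceil.$$

The number of vectors $(s_I)$ of depth $j$ that obey this bound is at most

$$\binom{n2^j+B_j}{B_j}\le\big(e(1+n2^j/B_j)\big)^{B_j}=2^{O(B_j(1+|j-p|))}.$$

Summing over the depths, $\sum_jB_j(1+|j-p|)=O(n2^p)$.

It remains to treat the other counters. An endpoint counter of a live octave $I=[2^b,2^{b+1})$ is at most $S(2^b)\le2^{\Delta_I}(R+S(2^{b+1}))$. So its exponent is at most $\Delta_I+O(p)$. The exponent of the total is $O(p)$. These at most $2n+1$ exponents sum to $O(np)$, so they can be chosen in $2^{O(np)}$ ways.

Let $\mathcal F$ consist of all combinations of the tolerance vectors and exponent vectors counted above. This list can be enumerated directly and has $|\Sigma|\cdot2^{O(n2^p)}$ members. Each member satisfies $\sum_is_i=O(n2^p)$. ∎
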